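# Iterative Markovian Fitting for General Markov References

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Markovian Fitting (IMF) computes a Schrödinger Bridge (SB) by alternating Markovian and reciprocal projections. Existing convergence proofs treat particular references, mainly non-degenerate diffusions and finite irreducible chains. We give a convergence theory for Markov references on any Polish space, in discrete or continuous time. We first construct the Markovian projection of every path measure with finite relative entropy. We then prove that IMF converges to the SB in total variation from every finite-entropy initialization, provided that the endpoint law of the reference has a density and its bridges satisfy a *crossing condition*. On countable spaces this condition is necessary and sufficient. For example, IMF with a $d$-dimensional Poisson reference always reaches the SB if and only if $d\le2$. Under an integrability condition the convergence holds in Kullback–Leibler divergence, and we show that it can fail otherwise. The theorem of Shi et al. (2023) follows as a special case, with no regularity assumption on the iterates.

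## 1 Introduction

The Schrödinger Bridge problem asks for the process closest to a reference $\mathbb Q$ among those with prescribed initial and terminal laws. Shi et al. (2023) and Peluchetti (2023) proposed to solve it by Iterative Markovian Fitting, and showed that the iterates converge when $\mathbb Q$ is a non-degenerate diffusion. The method has since been used with jump processes (Kim et al., 2025), reflected diffusions (Häggbom et al., 2026) and Feynman–Kac transforms (Noble et al., 2026).

The theory is narrower than the method. The Markovian projection is built separately for each type of reference. Theorem 8 of Shi et al. (2023) assumes Lipschitz drifts and bounded $h$-functions for *every iterate*, together with irreducibility of $\mathbb Q$. Later results give rates under additional structure, see Table 1. They do not determine for which references IMF works.

We make three contributions. First, we define IMF for every Markov reference, assuming only finite entropy at initialization. Second, we prove convergence under a condition on the bridges of $\mathbb Q$ which is weaker than irreducibility and is exact on countable spaces. Third, we give a criterion for convergence in Kullback–Leibler (KL) divergence, and an example where IMF converges in total variation but not in KL.

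| | Reference | Main hypotheses | Convergence |
|---|---|---|---|
| Shi et al. (2023) | diffusion | irreducibility, regularity of all iterates | KL |
| Kim et al. (2025) | finite chain | irreducibility | in law |
| Sokolov and Korotin (2025) | finite chain, finite grid | positivity | exponential |
| Gentiloni Silveri et al. (2025) | Langevin diffusion | (weakly) log-concave marginals, large $T$ | exponential |
| Theorem 6 | Markov, with an endpoint density | crossing, finite initial entropy | total variation; KL under A3 |

*Table 1: Convergence results for IMF.*

**Notations.** The state space $E$ is Polish. The time set $\mathbb T$ is $[0,T]$ or a finite subset containing $0$ and $T$. Path measures are probability measures on càdlàg paths $(X_t)_{t\in\mathbb T}$. A path measure is *Markov at $t$* if past and future are independent given $X_t$, and $\mathcal M$ is the set of measures which are Markov at every $t$. Fix $\mathbb Q\in\mathcal M$, with bridges $\mathbb Q_{|0,T}$. For $e=(x,y)$, $\mathbb Q_{t|e}$ is the time-$t$ marginal of the bridge from $x$ to $y$. We write $I$ for mutual information. The total variation norm is normalized so that Pinsker's inequality reads $\|\mathbb P-\mathbb P'\|^2\le2\,\mathrm{KL}(\mathbb P|\mathbb P')$.

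## 2 Schrödinger Bridges and Reciprocal Classes

Given marginals $\pi_0,\pi_T$, the Schrödinger Bridge is
$$\mathbb P^{\rm SB}=\operatorname{argmin}\{\mathrm{KL}(\mathbb P|\mathbb Q):\mathbb P_0=\pi_0,\ \mathbb P_T=\pi_T\}.$$
The constraint set is convex and closed in total variation. By Csiszár (1975, Theorems 2.1 and 2.2), if the infimum is finite then $\mathbb P^{\rm SB}$ exists and is unique, and every $\mathbb P$ with these marginals satisfies
$$\mathrm{KL}(\mathbb P|\mathbb Q)\ge\mathrm{KL}(\mathbb P|\mathbb P^{\rm SB})+\mathrm{KL}(\mathbb P^{\rm SB}|\mathbb Q).\tag{1}$$

The reciprocal projection is $\mathrm{proj}_{\mathcal R}(\mathbb P)=\mathbb P_{0,T}\mathbb Q_{|0,T}$. Its fixed points form the reciprocal class $\mathcal R(\mathbb Q)$. The chain rule gives
$$\mathrm{KL}(\mathbb P|\mathbb Q)=\mathrm{KL}(\mathbb P|\mathrm{proj}_{\mathcal R}(\mathbb P))+\mathrm{KL}(\mathrm{proj}_{\mathcal R}(\mathbb P)|\mathbb Q).\tag{2}$$

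We call $\mathbb Q$ a *diffusion reference* if it is the law on $\mathbb R^d$ of
$$\mathrm dX_t=f_t(X_t)\mathrm dt+\sigma_t\mathrm dB_t,\qquad |f_t(x)|\le C(1+|x|),\quad 1/C\le\sigma_t\le C,$$
with $f,\sigma$ measurable and $\mathbb Q_0$ arbitrary.

## 3 Iterative Markovian Fitting beyond Diffusions

### 3.1 Markovian Projection by Gluing

A general reference has no drift to average. Instead we make the process Markov at finitely many times, as in Boubel and Juillet (2022), and pass to the limit.

**Definition 1.** Let $F=\{t_1<\dots<t_k\}\subset\mathbb T\setminus\{0,T\}$, with $t_0=0$ and $t_{k+1}=T$. Call $Y_i=X_{[t_i,t_{i+1}]}$ the *pieces* of the path. The *gluing* $\Pi^F$ of a path measure $\Pi$ is obtained by drawing $Y_0$ from its law under $\Pi$, and then each $Y_i$ in turn from $\Pi(Y_i\in\cdot\,|X_{t_i})$.

**Proposition 2.** *Let $\mathrm{KL}(\Pi|\mathbb Q)<\infty$. Along the finite sets $F$ ordered by inclusion, $\Pi^F$ converges in total variation to a measure $\mathrm{proj}_{\mathcal M}(\Pi)\in\mathcal M$ with the same one-time marginals as $\Pi$. For every $\mathbb M\in\mathcal M$,*
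$$\mathrm{KL}(\Pi|\mathbb M)\ge\mathrm{KL}(\Pi|\mathrm{proj}_{\mathcal M}(\Pi))+\mathrm{KL}(\mathrm{proj}_{\mathcal M}(\Pi)|\mathbb M).\tag{3}$$
*In particular, $\mathrm{proj}_{\mathcal M}(\Pi)$ is the unique minimizer of $\mathrm{KL}(\Pi|\cdot)$ over $\mathcal M$.*

For a diffusion reference this is the usual projection. Recall the entropic Girsanov theorem (Léonard, 2012): if $\mathrm{KL}(\Pi|\mathbb Q)<\infty$, then under $\Pi$ we have $\mathrm dX_t=\{f_t(X_t)+\beta_t\}\mathrm dt+\sigma_t\mathrm dB_t$, with $\beta$ adapted and $\mathbb E_\Pi\int_0^T|\beta_t|^2\mathrm dt<\infty$.

**Proposition 3.** *Let $\mathbb Q$ be a diffusion reference and $\mathrm{KL}(\Pi|\mathbb Q)<\infty$. Then $\mathrm{proj}_{\mathcal M}(\Pi)$ is a weak solution of*
$$\mathrm dX_t=\{f_t(X_t)+v^\star_t(X_t)\}\mathrm dt+\sigma_t\mathrm dB_t,\qquad v_t^\star(x)=\mathbb E_\Pi[\beta_t|X_t=x].$$

Under their assumptions, Shi et al. (2023, Appendix C.1) compute $\beta_t=\sigma_t^2\,\mathbb E_\Pi[\nabla\log\mathbb Q_{T|t}(X_T|X_t)|X_0,X_t]$ for $\Pi\in\mathcal R(\mathbb Q)$, and the SDE above has a unique solution. The two projections then coincide.

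### 3.2 Convergence of the Iterates

Call $\mathbb P^0$ *admissible* if $\mathbb P^0\in\mathcal R(\mathbb Q)$ and $\mathrm{KL}(\mathbb P^0|\mathbb Q)<\infty$. Let $\pi_0,\pi_T$ be its endpoint marginals and $\mathbb P^{\rm SB}$ the corresponding bridge. The IMF sequence is
$$\mathbb P^{2n+1}=\mathrm{proj}_{\mathcal M}(\mathbb P^{2n}),\qquad\mathbb P^{2n+2}=\mathrm{proj}_{\mathcal R}(\mathbb P^{2n+1}).$$
The telescoping argument of Shi et al. (2023, Proposition 7) now applies to every reference.

**Lemma 4.** *For admissible $\mathbb P^0$, the IMF sequence is well defined and has marginals $\pi_0,\pi_T$. The sequence $\mathrm{KL}(\mathbb P^n|\mathbb Q)$ is nonincreasing, and $\sum_n\mathrm{KL}(\mathbb P^n|\mathbb P^{n+1})<\infty$. Moreover $\mathbb P^{\rm SB}\in\mathcal M\cap\mathcal R(\mathbb Q)$.*

To identify the limit we need assumptions on $\mathbb Q$. Set $\rho=\mathbb Q_0\otimes\mathbb Q_T$.

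**A1.** $\mathbb Q_{0,T}$ has a density $r$ with respect to $\rho$.

The density may vanish, and we write $S=\{r>0\}$. A Markovian projection can exchange the destinations of two paths only where these paths meet. The next condition provides enough such exchanges.

**Definition 5.** Two pairs $e,e'\in S$ *meet at time $t$* if $\mathbb Q_{t|e}$ and $\mathbb Q_{t|e'}$ are not mutually singular. For $\ell\ge2$, an *$\ell$-cycle* is a family $e_i=(x_i,y_i)$, $i\in\mathbb Z/\ell\mathbb Z$, such that $(x_i,y_i)\in S$ and $(x_i,y_{i+1})\in S$ for all $i$.

**A2 (crossing).** There is a countable set $D\subset\mathbb T$ such that, for all $\ell\ge2$ and $\rho^{\otimes\ell}$-almost every $\ell$-cycle, some $e_i,e_j$ with $i\ne j$ meet at a time in $D$.

The last assumption is used only for convergence in KL.

**A3.** There are $\tau\in\mathbb T$, a probability measure $\lambda$ on $E$, and nonnegative $\psi_0\in L^1(\pi_0)$, $\psi_T\in L^1(\pi_T)$ such that, $\mathbb Q_{0,T}$-almost everywhere,
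$$\max\{-\log r(x,y),\ \mathrm{KL}(\mathbb Q_{\tau|(x,y)}|\lambda)\}\le\psi_0(x)+\psi_T(y).$$

**Theorem 6.** *Let $\mathbb Q\in\mathcal M$.*

*(a) Assume A1 and A2. For every admissible $\mathbb P^0$, we have $\|\mathbb P^n-\mathbb P^{\rm SB}\|\to0$. In particular, $\mathbb P^{\rm SB}$ is the only admissible fixed point with marginals $\pi_0,\pi_T$.*

*(b) If A3 also holds, then $\mathrm{KL}(\mathbb P^n|\mathbb P^{\rm SB})\to0$ and $\mathrm{KL}(\mathbb P^n|\mathbb Q)\to\mathrm{KL}(\mathbb P^{\rm SB}|\mathbb Q)$.*

*(c) Let $E$ be countable, so that A1 holds. Then IMF converges to $\mathbb P^{\rm SB}$ for every admissible $\mathbb P^0$ if and only if A2 holds.*

The proof of (a) takes no weak limit of Markov measures. We show that the $2\times2$ minors of the endpoint density vanish asymptotically on pairs which meet. Crossing extends this to cycles of every length. Finally, $\mathbb P^{2n}_{0,T}-\mathbb P^{\rm SB}_{0,T}$ has zero marginals, so it is a circulation on a bipartite graph. A sampling argument shows that a uniformly integrable circulation with almost no directed cycles is small.

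## 4 Examples and Counterexamples

**Irreducible references.** The irreducibility hypothesis of Shi et al. (2023), taken from Léonard (2014), is that for some $\tau$ and some $\mathsf X$ with $\mathbb Q_\tau(\mathsf X)>0$,
$$\mathbb Q_{0,T}\ll\mathbb Q_{0,T|\tau}(\cdot|z)\quad\text{for all }z\in\mathsf X.\tag{4}$$

**Corollary 7.** *Theorem 6(a) applies under A1 and (4). In particular, it applies if for some $\tau\in\mathbb T\setminus\{0,T\}$ the transitions from $0$ to $\tau$ and from $\tau$ to $T$ have positive densities with respect to a $\sigma$-finite measure.*

This covers isotropic stable processes, Brownian motion on compact connected manifolds, reflected Brownian motion in smooth bounded domains, and irreducible non-explosive continuous-time chains on countable spaces. It also covers Feynman–Kac transforms equivalent to these, since A1 and A2 depend only on null sets.

**Diffusions.**

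**Corollary 8.** *For a diffusion reference and any admissible $\mathbb P^0$, IMF converges to $\mathbb P^{\rm SB}$ in total variation. If $\pi_0,\pi_T$ have finite second moments, it also converges in KL.*

The hypotheses of Shi et al. (2023, Theorem 8) imply those of the second statement, see Appendix B.2.

**Monotone references.** Increasing processes generally violate (4), because bridges in distant regions share no state.

**Corollary 9.** *Let $\mathbb T=[0,T]$. The gamma process with any initial law satisfies A1 and A2. If $\mathbb Q$ evolves by $d$ independent Poisson processes and $\mathbb Q_0$ has full support on $\mathbb N^d$, then IMF converges to $\mathbb P^{\rm SB}$ for every admissible $\mathbb P^0$ if and only if $d\le2$.*

**Failure of convergence in KL.** Assumption A3 cannot be dropped from Theorem 6(b).

**Proposition 10.** *There are a Markov reference on a countable space, with three time points and satisfying (4), and an admissible $\mathbb P^0$, such that $\|\mathbb P^n-\mathbb P^{\rm SB}\|\to0$ but $\liminf_n\mathrm{KL}(\mathbb P^n|\mathbb P^{\rm SB})\ge1/16$.*

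## 5 Related Work

**Convergence of IMF.** The closest results are Shi et al. (2023, Theorem 8) and Peluchetti (2023, Theorem 2). Gushchin et al. (2024) treat discrete time. Kim et al. (2025) and Ksenofontov and Korotin (2025) treat finite state spaces. The rates of Gentiloni Silveri et al. (2025) and Sokolov and Korotin (2025) are stronger conclusions in narrower settings, and Theorem 6 does not imply them.

The last step of the proof of Shi et al. passes from weak convergence of a subsequence to convergence in KL, which lower semicontinuity does not give. Proposition 10 shows that the two can differ along an IMF sequence. Corollary 8 shows that their conclusion is nevertheless correct under their hypotheses.

**Markovian projection.** The drift formula goes back to Gyöngy (1986). Limits of gluings are studied by Boubel and Juillet (2022) and Pitcho (2026). Léonard (2014) and Athreya et al. (2023) use the fact that gluing lowers entropy to show that entropy minimizers are Markov. Proposition 2 turns this fact into a Cauchy estimate.

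**Markov reciprocal measures.** Léonard et al. (2014) and Baradat and Léonard (2020) prove that such measures have product densities under irreducibility, and show that this can fail without it. Theorem 6(c) gives an exact condition for IMF.

**Cycles.** Lemma 12 below is an asymptotic form of the cyclical invariance of Bernton et al. (2022). Reducing long cycles to $2\times2$ moves parallels the theory of Markov bases and chordal bipartite graphs (Diaconis and Sturmfels, 1998; Ohsugi and Hibi, 1999). Proposition 10 is modelled on the escape of mass in coagulation equations (Ball et al., 1986).

## 6 Discussion

IMF is defined for every Markov reference, and under A1 its convergence follows from a condition on where the bridges meet. Our result has limitations. It concerns exact projections and gives no rate. Necessity of crossing is proved only on countable spaces, and we do not claim that A3 is necessary. Finally, A1 excludes endpoint laws with a singular part, such as that of a compound Poisson process with an atomless initial law.

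## References

- Athreya, Borkar, Gadhiwala (2023). Controlled martingale problems and their Markov mimics. arXiv:2309.00488.
- Ball, Carr, Penrose (1986). The Becker–Döring cluster equations. *Comm. Math. Phys.* 104.
- Baradat, Léonard (2020). Minimizing relative entropy of path measures under marginal constraints. arXiv:2001.10920.
- Bernton, Ghosal, Nutz (2022). Entropic optimal transport: geometry and large deviations. *Duke Math. J.* 171.
- Boubel, Juillet (2022). The Markov-quantile process attached to a family of marginals. *J. Éc. polytech. Math.* 9.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Diaconis, Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26.
- Gentiloni Silveri, Conforti, Durmus (2025). Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871.
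- Gushchin et al. (2024). Adversarial Schrödinger bridge matching. *NeurIPS*.
- Gyöngy (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71.
- Häggbom, Nilsson, Nyquist, Andén (2026). Reflected Schrödinger bridge matching. arXiv:2607.03626.
- Kim et al. (2025). Discrete diffusion Schrödinger bridge matching for graph transformation. arXiv:2410.01500.
- Ksenofontov, Korotin (2025). Categorical Schrödinger bridge matching. arXiv:2502.01416.
- Léonard (2012). Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*.
- Léonard (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. arXiv:1308.0215.
- Léonard, Rœlly, Zambrini (2014). Reciprocal processes. A measure-theoretical point of view. arXiv:1308.0576.
- Noble, Scheid, Janati, Moulines, Durmus (2026). Twisted Schrödinger bridge matching. arXiv:2607.16987.
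- Ohsugi, Hibi (1999). Koszul bipartite graphs. *Adv. Appl. Math.* 22.
- Peluchetti (2023). Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR* 24.
- Pitcho (2026). On the existence of Markovian measures on continuous paths. arXiv:2605.29036.
- Shi, De Bortoli, Campbell, Doucet (2023). Diffusion Schrödinger bridge matching. arXiv:2303.16852.
- Sokolov, Korotin (2025). Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770.

## Outline of the Appendix

Appendix A proves the results of Section 3. Appendix B checks the assumptions for the examples. Appendix C constructs the counterexample.

## A Proofs

### A.1 Proof of Proposition 2

For any $\mathbb P$, the measure $\mathbb P^F$ is Markov at the times of $F$, and each piece has the same law under $\mathbb P^F$ and $\mathbb P$. Hence $(\mathbb P^F)^{F'}=\mathbb P^{F'}$ when $F\subset F'$.

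Let $\mathbb M\in\mathcal M$ and expand $\mathrm{KL}(\mathbb P|\mathbb M)$ by the chain rule along the pieces. For $i\ge1$, the $i$-th term splits as
$$\mathbb E_{\mathbb P}\mathrm{KL}(\mathbb P_{Y_i|Y_{<i}}|\mathbb M_{Y_i|X_{t_i}})=\mathbb E_{\mathbb P}\mathrm{KL}(\mathbb P_{Y_i|Y_{<i}}|\mathbb P_{Y_i|X_{t_i}})+\mathbb E_{\mathbb P}\mathrm{KL}(\mathbb P_{Y_i|X_{t_i}}|\mathbb M_{Y_i|X_{t_i}}).$$
Summing gives the classical identity, valid in $[0,\infty]$,
$$\mathrm{KL}(\mathbb P|\mathbb M)=\mathrm{KL}(\mathbb P|\mathbb P^F)+\mathrm{KL}(\mathbb P^F|\mathbb M).\tag{5}$$
Apply it to $\mathbb P=\Pi^F$, $\mathbb M=\mathbb Q$ and a set $F'\supset F$. By Pinsker's inequality,
$$\tfrac12\|\Pi^F-\Pi^{F'}\|^2\le\mathrm{KL}(\Pi^F|\mathbb Q)-\mathrm{KL}(\Pi^{F'}|\mathbb Q).$$
The net $\mathrm{KL}(\Pi^F|\mathbb Q)$ is finite, nonnegative and nonincreasing. So $(\Pi^F)$ is Cauchy. Its limit $\mathbb M^\star$ has the one-time marginals of $\Pi$.

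Next, $\mathbb P\mapsto\mathbb P^{\{t\}}$ is $3$-Lipschitz. To see this, let $c,c'$ be the densities of $\mathbb P_t,\mathbb P'_t$ with respect to a common measure. Let $\mu,\mu'$ be the conditional laws of the past given $X_t$, and $\nu,\nu'$ those of the future. Then
$$\|c\,\mu\otimes\nu-c'\mu'\otimes\nu'\|\le\|c\mu-c'\mu'\|+\|c\nu-c'\nu'\|+|c-c'|,$$
and each term on the right integrates to at most $\|\mathbb P-\mathbb P'\|$. Since $(\Pi^F)^{\{t\}}=\Pi^F$ whenever $t\in F$, we obtain $(\mathbb M^\star)^{\{t\}}=\mathbb M^\star$ for every $t$. Thus $\mathbb M^\star\in\mathcal M$.

Lower semicontinuity of KL in (5) gives (3). Taking $\mathbb M=\mathbb Q$ shows that $\mathrm{KL}(\Pi|\mathbb M^\star)<\infty$, and (3) then gives uniqueness of the minimizer. ∎

### A.2 Proof of Proposition 3

By a deterministic time change, assume $\sigma=1$. Choose increasing sets $F_k$ with mesh tending to zero and $\Pi^{F_k}\to\mathbb M^\star=\mathrm{proj}_{\mathcal M}(\Pi)$. Let $s_k(t)$ be the last point of $F_k\cup\{0\}$ strictly before $t$, and set $\beta_t^k=\mathbb E_\Pi[\beta_t|X_{[s_k(t),t]}]$. By the innovation theorem applied to each piece,
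$$B^k_t=X_t-X_0-\int_0^t\{f_s(X_s)+\beta^k_s\}\mathrm ds$$
is a Brownian motion under $\Pi^{F_k}$ in the canonical filtration.

By reverse martingale convergence, for almost every $t$, $\beta_t^k$ tends in $L^2(\Pi)$ to the conditional expectation of $\beta_t$ given $\bigcap_{s<t}\sigma(X_{[s,t]})$. By Girsanov's theorem and reversibility of Brownian motion, the law of $(X_{t-u})_{u\le t/2}$ under $\Pi$ is absolutely continuous with respect to Wiener measure with a Gaussian initial law. Blumenthal's zero–one law then shows that this $\sigma$-field equals $\sigma(X_t)$ up to null sets. Gluing preserves the law of each piece, so dominated convergence gives
$$\mathbb E_{\Pi^{F_k}}\int_0^T|\beta_t^k-v_t^\star(X_t)|^2\mathrm dt=\mathbb E_\Pi\int_0^T|\beta_t^k-v_t^\star(X_t)|^2\mathrm dt\to0.$$

Define $B^\star$ like $B^k$, with $v^\star_s(X_s)$ in place of $\beta_s^k$. For $s<t$, $\theta\in\mathbb R^d$ and bounded $\xi=\xi(X_{[0,s]})$, it follows that
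$$\mathbb E_{\Pi^{F_k}}\big[\xi\,(e^{\mathrm i\theta\cdot(B^\star_t-B^\star_s)}-e^{-|\theta|^2(t-s)/2})\big]\to0.$$
By convergence in total variation, the same expectation vanishes under $\mathbb M^\star$. So $B^\star$ is a Brownian motion under $\mathbb M^\star$. ∎

### A.3 Proof of Lemma 4

Both projections preserve the endpoint marginals. By (2), (3) and induction, each iterate has finite entropy and
$$\mathrm{KL}(\mathbb P^n|\mathbb Q)\ge\mathrm{KL}(\mathbb P^n|\mathbb P^{n+1})+\mathrm{KL}(\mathbb P^{n+1}|\mathbb Q).$$
Summing over $n$ proves the claims about the sequence. If either projection moved $\mathbb P^{\rm SB}$, it would strictly lower its entropy, contradicting optimality. ∎

### A.4 Proof of Theorem 6(a)

Assume A1 and A2. In the next two lemmas, $\Pi^n=h_n(X_0,X_T)\mathbb Q$ is any sequence of probability measures, with $h_n=0$ outside $S$, such that
$$I_{\Pi^n}(X_0;X_T|X_t)\to0\quad\text{for every }t\in\mathbb T.\tag{6}$$
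Let $U\subset S^2$ be the set of pairs which meet at a time in $D$. The *swap* sends $((x,y),(x',y'))$ to $((x,y'),(x',y))$.

**Lemma 11.** *The swap of $\rho^{\otimes2}$-almost every element of $U$ lies in $S^2$. Moreover*
$$\Delta_n=h_n(x,y)h_n(x',y')-h_n(x,y')h_n(x',y)$$
*tends to $0$ in $\rho^{\otimes2}$-measure on $U$.*

*Proof.* Since $D$ is countable, it suffices to treat the set $U_t$ of pairs meeting at one time $t$. Let $Q^z$ be the law of $(X_0,X_T)$ under $\mathbb Q$ given $X_t=z$. It is a product measure by the Markov property. Hence
$$\Gamma=\int Q^z\otimes Q^z\,\mathbb Q_t(\mathrm dz)$$
is swap invariant, and it is carried by $S^2$.

*Step 1: $\rho^{\otimes2}$ restricted to $U_t$ is absolutely continuous with respect to $\Gamma$.* Write the law of $((X_0,X_T),X_t)$ as $k\cdot(\mathbb Q_{0,T}\otimes\mathbb Q_t)$ plus a part carried by a $\mathbb Q_{0,T}\otimes\mathbb Q_t$-null set $N$. Then $Q^z\ge k(\cdot,z)\mathbb Q_{0,T}$ for almost every $z$, so
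$$\Gamma\ge\gamma\cdot\mathbb Q_{0,T}^{\otimes2},\qquad\gamma(e,e')=\int k(e,z)k(e',z)\,\mathbb Q_t(\mathrm dz).$$
For almost every $e$, the measure $\mathbb Q_{t|e}$ is $k(e,\cdot)\mathbb Q_t$ plus a part carried by the section $N_e$, and
$$\int\mathbb Q_{t|e'}(N_e)\,\mathbb Q_{0,T}(\mathrm de')=\mathbb Q_t(N_e)=0.$$
Thus $\mathbb Q_{t|e'}(N_e)=\mathbb Q_{t|e}(N_{e'})=0$ for almost every $(e,e')$. Such a pair can meet only if $\gamma(e,e')>0$. As $\rho$ and $\mathbb Q_{0,T}$ are equivalent on $S$, Step 1 follows, and so does the first assertion.

*Step 2: $\Delta_n\to0$ in $\Gamma$-measure.* Let $c(z)=\int h_n\mathrm dQ^z$, so that $\Pi^n_t=c\,\mathbb Q_t$. If $c(z)>0$, the conditional endpoint law under $\Pi^n$ is $P^z=h_nQ^z/c(z)$. Let $\delta(z)$ be its distance to the product of its marginals. The tensor square of that product is swap invariant, so $P^z\otimes P^z$ is within $4\delta(z)$ of its own swap. This reads
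$$\int|\Delta_n|\,\mathrm d(Q^z\otimes Q^z)\le4c(z)^2\delta(z).$$
The left side vanishes if $c(z)=0$. By Jensen's and Pinsker's inequalities,
$$\int|\Delta_n|^{1/2}\mathrm d\Gamma\le2\int\delta^{1/2}\,\mathrm d\Pi^n_t\le2\,\big(2I_{\Pi^n}(X_0;X_T|X_t)\big)^{1/4}\to0.$$
Step 1 transfers this convergence to $\rho^{\otimes2}$ on $U_t$. ∎

**Lemma 12.** *Let $s$ be a permutation of $\{1,\dots,\ell\}$, and let $C_s$ be the set where $(x_i,y_i),(x_i,y_{s(i)})\in S$ for all $i$. Then*
$$\prod_ih_n(x_i,y_i)-\prod_ih_n(x_i,y_{s(i)})\to0\quad\text{in }\rho^{\otimes\ell}\text{-measure on }C_s.$$

*Proof.* Since $\int h_nr\,\mathrm d\rho=1$, the $h_n$ are bounded in $\rho$-probability. Multiplication by such factors preserves convergence to zero in measure. We argue by induction on $\ell$, the case $\ell=1$ being trivial.

If $s$ has several orbits, apply the induction hypothesis to each orbit and multiply.

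If $s$ has one orbit, relabel so that $s(i)=i+1$. By A2, $C_s$ is covered, up to a null set, by the sets where $(e_i,e_j)\in U$, $i\ne j$. Work on one of these sets. Let $\theta$ be the transposition of $i$ and $j$, and put $y'_k=y_{\theta(k)}$. By Lemma 11, almost everywhere all $(x_k,y_k')$ lie in $S$, and
$$\prod_kh_n(x_k,y_k)-\prod_kh_n(x_k,y'_k)\to0\quad\text{in measure}.$$
Now $y_{s(k)}=y'_{\theta s(k)}$, the permutation $\theta s$ has two orbits, and $y\mapsto y'$ preserves $\rho^{\otimes\ell}$. The previous case compares $\prod_kh_n(x_k,y_k')$ with $\prod_kh_n(x_k,y_{s(k)})$ and completes the induction. ∎

**Lemma 13.** *Let $(g_n)$ be uniformly integrable in $L^1(\rho)$, with*
$$\int g_n(x,y)\,\mathbb Q_T(\mathrm dy)=0,\qquad\int g_n(x,y)\,\mathbb Q_0(\mathrm dx)=0\quad\text{almost everywhere}.$$
*Suppose that for all $\eta>0$ and $\ell\ge2$,*
$$\rho^{\otimes\ell}\big(g_n(x_i,y_i)>\eta\text{ and }g_n(x_i,y_{i+1})<-\eta\text{ for all }i\in\mathbb Z/\ell\mathbb Z\big)\to0.\tag{7}$$
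*Then $g_n\to0$ in $L^1(\rho)$.*

*Proof.* Draw $x_1,\dots,x_N\sim\mathbb Q_0$ and $y_1,\dots,y_N\sim\mathbb Q_T$ independently. Put $G_{ab}=g_n(x_a,y_b)$ and
$$W=\sum_a\Big|\sum_bG_{ab}\Big|+\sum_b\Big|\sum_aG_{ab}\Big|.$$
Given $x_a$, the entries of row $a$ are independent and centered, and likewise for columns. Truncating the entries at $\pm L$ gives $\mathbb EW\le2N^2\vartheta_N$, where
$$\vartheta_N=\inf_{L>0}\Big\{LN^{-1/2}+2\sup_n\int(|g_n|-L)_+\mathrm d\rho\Big\}.$$
By uniform integrability, $\vartheta_N\to0$.

Form a directed graph whose $2N$ vertices are the rows and columns. Draw an arc from column $b$ to row $a$ if $G_{ab}>\eta$, and from row $a$ to column $b$ if $G_{ab}<-\eta$. By (7) and a union bound over simple cycles, for fixed $N$ and $\eta$ the graph is acyclic with probability tending to $1$ as $n\to\infty$.

On this event, number the vertices from $1$ to $2N$ so that the numbers increase along arcs. Let $\alpha_a$ be the number of row $a$ and $\alpha'_b$ that of column $b$. Then
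$$|G_{ab}|\,|\alpha_a-\alpha'_b|\le G_{ab}(\alpha_a-\alpha'_b)+4N\eta.$$
For $\varepsilon>0$, at most $2\varepsilon N^2$ pairs satisfy $|\alpha_a-\alpha'_b|\le\varepsilon N$. Hence, for every $K>0$,
$$\varepsilon N\Big(\sum_{a,b}|G_{ab}|\wedge K-2K\varepsilon N^2\Big)\le\sum_{a,b}|G_{ab}|\,|\alpha_a-\alpha'_b|\le2NW+4\eta N^3.$$
Outside the event, use $|G_{ab}|\wedge K\le K$. Taking expectations,
$$\limsup_n\int|g_n|\wedge K\,\mathrm d\rho\le2K\varepsilon+4(\vartheta_N+\eta)/\varepsilon.$$
Let $\eta\to0$, then $N\to\infty$, then $\varepsilon\to0$. The left side is zero for every $K$, and uniform integrability concludes. ∎

*Proof of Theorem 6(a).* Write $\mathbb P^{2n}=h_n(X_0,X_T)\mathbb Q$ and $\mathbb P^{\rm SB}=h^\star(X_0,X_T)\mathbb Q$. Since $\mathbb P^{2n+1}$ is Markov,
$$I_{\mathbb P^{2n}}(X_0;X_T|X_t)\le\mathrm{KL}(\mathbb P^{2n}|\mathbb P^{2n+1}),$$
so Lemma 4 gives (6). The constant sequence $\mathbb P^{\rm SB}$ also satisfies (6). By Lemma 12, $\prod_ih^\star(x_i,y_i)=\prod_ih^\star(x_i,y_{i+1})$ for almost every cycle.

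Set $g_n=(h_n-h^\star)r$. These functions have zero marginals. The entropy bound makes the measures $\mathbb P^{2n}_{0,T}$ uniformly absolutely continuous with respect to $\mathbb Q_{0,T}$, hence with respect to $\rho$. So $(g_n)$ is uniformly integrable.

Every point of the event in (7) is a cycle. On this event, $h_n(x_i,y_i)>h^\star(x_i,y_i)+\eta/r(x_i,y_i)$ and $h_n(x_i,y_{i+1})<h^\star(x_i,y_{i+1})$. Therefore, almost everywhere on it,
$$\prod_ih_n(x_i,y_i)-\prod_ih_n(x_i,y_{i+1})\ge\prod_i\frac{\eta}{r(x_i,y_i)}.$$
The right side is positive and independent of $n$, so Lemma 12 gives (7). By Lemma 13, $\|\mathbb P^{2n}-\mathbb P^{\rm SB}\|=\int|g_n|\mathrm d\rho\to0$. The odd iterates follow from Lemma 4 and Pinsker's inequality. ∎

### A.5 Proof of Theorem 6(b)

By (1) and monotonicity, it suffices to prove
$$\limsup_n\int h_n\log h_n\,\mathrm d\mathbb Q_{0,T}\le\int h^\star\log h^\star\,\mathrm d\mathbb Q_{0,T}.$$
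Let $\mathsf G_n=\{h_n>2h^\star+1\}$ and $\varepsilon_n=\mathbb P^{2n}_{0,T}(\mathsf G_n)$. By (a),
$$\mathbb Q_{0,T}(\mathsf G_n)\le\varepsilon_n\le2\|\mathbb P^{2n}-\mathbb P^{\rm SB}\|\to0.$$
By dominated convergence in measure, the integral over the complement of $\mathsf G_n$ tends to $\int h^\star\log h^\star\,\mathrm d\mathbb Q_{0,T}$. It remains to bound the integral over $\mathsf G_n$ when $\varepsilon_n>0$.

Let $\xi=\mathbf 1_{\mathsf G_n}(X_0,X_T)$ and $\tilde\Pi=\mathbb P^{2n}(\cdot|\xi=1)\in\mathcal R(\mathbb Q)$. Put $\Psi=\psi_0(X_0)+\psi_T(X_T)$. The bound on $-\log r$ in A3 gives
$$\begin{aligned}\frac1{\varepsilon_n}\int_{\mathsf G_n}h_n\log h_n\,\mathrm d\mathbb Q_{0,T}&\le\mathrm{KL}(\tilde\Pi_{0,T}|\mathbb Q_{0,T})\\&\le I_{\tilde\Pi}(X_0;X_T)+\mathrm{KL}(\tilde\Pi_0|\mathbb Q_0)+\mathrm{KL}(\tilde\Pi_T|\mathbb Q_T)+\mathbb E_{\tilde\Pi}\Psi.\end{aligned}$$
We use three estimates.

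* For $t\in\{0,T\}$ we have $\tilde\Pi_t\le\pi_t/\varepsilon_n$. Hence $\mathrm{KL}(\tilde\Pi_t|\mathbb Q_t)\le\log(1/\varepsilon_n)+\mathbb E_{\tilde\Pi}\kappa_t(X_t)$, where $\kappa_t=\log_+(\mathrm d\pi_t/\mathrm d\mathbb Q_t)$. This function is in $L^1(\pi_t)$ by admissibility.
* By the chain rule and the bound on the bridges in A3,
$$I_{\tilde\Pi}(X_0;X_T)\le I_{\tilde\Pi}(X_0;X_T|X_\tau)+I_{\tilde\Pi}((X_0,X_T);X_\tau)\le I_{\tilde\Pi}(X_0;X_T|X_\tau)+\mathbb E_{\tilde\Pi}\Psi.$$
* With $H$ the binary entropy,
$$\varepsilon_nI_{\tilde\Pi}(X_0;X_T|X_\tau)\le I_{\mathbb P^{2n}}(X_0;X_T|X_\tau,\xi)\le I_{\mathbb P^{2n}}(X_0;X_T|X_\tau)+H(\varepsilon_n).$$

Together they bound the integral over $\mathsf G_n$ by
$$I_{\mathbb P^{2n}}(X_0;X_T|X_\tau)+3H(\varepsilon_n)+\sum_{t\in\{0,T\}}\mathbb E_{\mathbb P^{2n}}\big[\xi\,(2\psi_t+\kappa_t)(X_t)\big].$$
The first two terms tend to zero. So does the last: each $(2\psi_t+\kappa_t)(X_t)$ is integrable with a law independent of $n$, and $\mathbb P^{2n}(\xi=1)\to0$. ∎

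### A.6 Proof of Theorem 6(c)

Sufficiency is (a). For necessity, take $S$ to be the set of atoms of $\mathbb Q_{0,T}$. Let $D$ contain one meeting time for each of the countably many pairs which meet. If A2 fails, there is a cycle $e_1,\dots,e_\ell$ in which no two elements meet at any time. Taking $t=0$ and $t=T$ shows that the $x_i$ are distinct and the $y_i$ are distinct.

Let $\mathbb P^0$ be the uniform mixture of these $\ell$ bridges. It is admissible. Each bridge is Markov, and for each $t$ the state $X_t$ almost surely determines the index $i$. So $\mathbb P^0\in\mathcal M$ and the IMF sequence is constant.

Now move mass $\varepsilon/\ell$ from each $(x_i,y_i)$ to the uncharged pair $(x_i,y_{i+1})\in S$. This preserves the marginals and changes the entropy by $\varepsilon\log\varepsilon+O(\varepsilon)$, which is negative for small $\varepsilon$. Hence $\mathbb P^0\ne\mathbb P^{\rm SB}$. ∎

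## B Proofs for the Examples

### B.1 Proof of Corollary 7

By (4), $\mathbb Q_{0,T}\otimes\mathbb Q_\tau|_{\mathsf X}$ is absolutely continuous with respect to the law of $((X_0,X_T),X_\tau)$. Hence $\mathbb Q_\tau|_{\mathsf X}\ll\mathbb Q_{\tau|e}$ for almost every $e$. Almost all pairs therefore meet at time $\tau$, which gives A2. Positive transition densities make $\mathbb Q_{0,\tau,T}$ equivalent to $\mathbb Q_0\otimes\mathbb Q_\tau\otimes\mathbb Q_T$, which gives A1 and (4). ∎

### B.2 Proof of Corollary 8

Assume again $\sigma=1$. The constant $C$ may change from line to line. Let $\delta=t-s>0$. Girsanov's theorem gives the classical representation of the transition density,
$$q_{s,t}(x,y)=(2\pi\delta)^{-d/2}e^{-|x-y|^2/(2\delta)}\,\mathbb E[\mathcal E],\qquad\log\mathcal E=\int_s^tf\cdot\mathrm dX-\frac12\int_s^t|f|^2\mathrm du,$$
where $X$ is a Brownian bridge from $x$ to $y$. This density is positive, so Corollary 7 gives convergence in total variation. We now check A3.

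The bridge satisfies $\mathrm dX_u=b_u\mathrm du+\mathrm dB_u$ with $b_u=(y-X_u)/(t-u)$. Write it as the linear interpolation plus $\sqrt\delta\,\zeta_{(u-s)/\delta}$, with $\zeta$ a standard bridge, and put
$$Z=\sup_v|\zeta_v|+\int_0^1\frac{|\zeta_v|}{1-v}\mathrm dv.$$
This seminorm has finite mean, so $\mathbb Ee^{cZ^2}<\infty$ for some $c>0$ by Fernique's theorem. We have $\sup_u|X_u|\le|y|+|x-y|+\sqrt\delta Z$ and $\int_s^t|b_u|\mathrm du\le|x-y|+\sqrt\delta Z$. Hence, uniformly in $\delta\le T$,
$$\Lambda:=\int_s^t(|f||b|+|f|^2)\mathrm du\le C(1+|y|^2+|x-y|^2+\delta Z^2).$$
Jensen's inequality gives $\mathbb E[\mathcal E]\ge e^{-\mathbb E\Lambda}$. The Cauchy–Schwarz inequality and the supermartingale $\exp(2\int f\cdot\mathrm dB-2\int|f|^2\mathrm du)$ give $\mathbb E[\mathcal E]\le(\mathbb Ee^{2\Lambda})^{1/2}$.

For a small fixed $\delta$, the term in $Z^2$ is integrable and the Gaussian factor absorbs $e^{C|x-y|^2}$. The resulting upper bound is uniform in $x$, so it extends to longer intervals by the Chapman–Kolmogorov equation. With $V=1+|x|^2+|y|^2$, we obtain for $t-s\ge T/2$ and almost every $y$
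$$e^{-CV}\le q_{s,t}(x,y)\le e^{C(1+|y|^2)}.$$
In particular, $r(x,y)=q_{0,T}(x,y)/\int q_{0,T}(x',y)\mathbb Q_0(\mathrm dx')\ge e^{-CV}$.

For $\tau=T/2$, the density of $\mathbb Q_{\tau|(x,y)}$ satisfies
$$\frac{q_{0,\tau}(x,z)q_{\tau,T}(z,y)}{q_{0,T}(x,y)}\le e^{CV}q_{0,\tau}(x,z)\le e^{C(V+|z|^2)}.$$
Grönwall's lemma gives $\int e^{\epsilon|z|^2}q_{0,\tau}(x,z)\mathrm dz\le e^{CV}$ for some $\epsilon>0$. The first bound above and Jensen's inequality then give $\int|z|^2\,\mathbb Q_{\tau|(x,y)}(\mathrm dz)\le CV$. The second bound now gives $\mathrm{KL}(\mathbb Q_{\tau|(x,y)}|\mathrm N(0,\mathrm{Id}))\le CV$. Thus A3 holds when the marginals have finite second moments. ∎

**Comparison with Shi et al. (2023, Theorem 8).** Their hypotheses include the following:

* $\mathbb Q$ is a diffusion reference, and $\mathrm{KL}(\pi_t|\mathbb Q_t)<\infty$ for $t=0,T$;
* $r(x,y)\ge e^{-A(x)-A(y)}$ for some $A\ge0$ in $L^1(\pi_0)\cap L^1(\pi_T)$;
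* $\mathrm{KL}(\mathbb P^0|\mathbb P^{\rm SB})<\infty$.

Choose a ball $\mathsf K$ with $c=\int_{\mathsf K}e^{-A}\mathrm d\mathbb Q_T>0$. Grönwall's lemma gives $|X_0|\le C(1+|X_T|+\sup_t|B_t|)$. Therefore
$$ce^{-A(x)}\le\mathbb Q(X_T\in\mathsf K|X_0=x)\le Ce^{-|x|^2/C}.$$
So $|x|^2\le C(1+A(x))$ for $\mathbb Q_0$-almost every $x$. They also assume $\mathbb Q_0=\mathbb Q_T$, so both marginals have finite second moments.

Next, $\mathrm{KL}(\pi_0\otimes\pi_T|\mathbb Q_{0,T})<\infty$, so (1) gives $\log h^\star\in L^1(\pi_0\otimes\pi_T)$. By Lemma 11, $h^\star(x,y)h^\star(x',y')=h^\star(x,y')h^\star(x',y)$ almost everywhere. Draw $(x,y)\sim\mathbb P^0_{0,T}$ and independently $(x',y')\sim\pi_0\otimes\pi_T$. Each of the three pairs other than $(x,y)$ has law $\pi_0\otimes\pi_T$, so $\log h^\star\in L^1(\mathbb P^0_{0,T})$. Hence $\mathbb P^0$ is admissible.

### B.3 Proof of Corollary 9

**Gamma process.** The transition density is positive exactly when $x<y$. So A1 holds with $S=\{x<y\}$, and $\mathbb Q_{T/2|(x,y)}$ is equivalent to Lebesgue measure on $(x,y)$. In a cycle, choose $i$ with $x_i$ maximal. Then $x_{i+1}\le x_i<\min(y_i,y_{i+1})$, so $e_i$ and $e_{i+1}$ meet.

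**Poisson processes.** Here $S=\{x\le y\}$ for the coordinatewise order. Two pairs $(x,y),(x',y')\in S$ meet if and only if $x\le y'$ and $x'\le y$, and then they meet at $T/2$.

Let $d=2$; the case $d=1$ follows by adding a zero coordinate. We use induction on $\ell$, the case $\ell=2$ being immediate. Choose $i$ such that $x_i$ has maximal first coordinate. The first coordinates of $y_i$ and $y_{i+1}$ then dominate those of all the $x_k$.

If the second coordinate of $y_i$ is at least that of $y_{i+1}$, then $x_{i+1}\le y_i$, so $e_i$ and $e_{i+1}$ meet. Otherwise $x_{i-1}\le y_{i+1}$, and deleting $e_i$ leaves a shorter cycle. Thus A2 holds.

For $d\ge3$, let $x_1,x_2,x_3$ be the first three basis vectors and $y_i=x_i+x_{i-1}$, with indices modulo $3$. This is a cycle. The $i$-th bridge visits only $x_i$ and $y_i$, so no two bridges meet. Theorem 6(c) concludes. ∎

## C Proof of Proposition 10

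We build a reference along which IMF repeatedly halves a packet of mass while doubling its log-density. Take $\mathbb T=\{0,1,2\}$ and a large integer $J$.

**The reference.** The endpoints lie in $\mathsf V=\{o\}\cup\{u_j,v_j:j\ge J\}$. The *level* of $u_j$ and $v_j$ is $j$, and that of $o$ is $0$. Elements of $\mathsf V^2$ are *cells*, and a cell is *inner* if neither coordinate is $o$. Put
$$a_j=(u_j,u_j),\quad b_j=(u_j,v_j),\quad c_j=(u_{j+1},v_j),\quad w_j=(v_j,v_j).$$
For each $j\ge J$ we use the following $2\times2$ rectangles, together with the transposes of the first two. The inputs form one diagonal and the outputs form the other.

| Rectangle | Inputs | Outputs |
|---|---|---|
| $R_{3j}=\{u_j,o\}\times\{u_j,v_j\}$ | $a_j,\ (o,v_j)$ | $b_j,\ (o,u_j)$ |
| $R_{3j+1}=\{u_j,u_{j+1}\}\times\{v_j,o\}$ | $b_j,\ (u_{j+1},o)$ | $c_j,\ (u_j,o)$ |
| $R_{3j+2}=\{u_{j+1},v_j\}^2$ | $c_j,\ c_j^\top$ | $a_{j+1},\ w_j$ |

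Each cell lies in at most three rectangles. Define a positive symmetric probability $q$ on $\mathsf V^2$ as follows.

* Set $q(o,u_j)=q(o,v_j)=j^{-2}$ and $q(a_j)=\exp(-2^j-(3/2)^j)$.
* Determine $q(b_j),q(c_j),q(w_j)$ in turn so that, in each row of the table, the product of $q$ over the inputs is $16^{-j}$ times its product over the outputs.
* Give every remaining inner cell with levels $j,j'$ the mass $\exp(-2^j-2^{j'})$, and give the rest to $(o,o)$.

Then $q(b_j),q(c_j)=e^{O(j)}q(a_j)$ and $q(w_j)=\exp(-\frac12(3/2)^j+O(j))$. For $J$ large, $q(a_j),q(b_j),q(c_j)\le e^{-2^j}$, and the inner cells of any row or column of level $j$ have total $q$-mass at most $\exp(-(5/4)^j)$.

For $x$ of level $j$, let $g(x)=4^{-j-1}\min\{q(x,y):y\text{ has level at most }j\}$. Under $\mathbb Q$, draw $e=(x,y)=(X_0,X_2)$ from $q$. Then let $X_1$ be

* the label of a rectangle, with probability $1/4$ if $e$ is one of its inputs and $4^{-j-1}$ if $e$ is one of its outputs, where $j$ is as in the table;
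* a symbol $\infty$, with probability $g(x)g(y)/q(x,y)$, which is at most $4^{-j-1}$ for $j$ the larger level in $e$;
* the cell $e$ itself, with the remaining probability.

Given any value of $X_1$, the endpoint law has rank one. So $\mathbb Q$ is Markov, and (4) holds with $\mathsf X=\{\infty\}$.

**The initialization.** Let $p^0=q$ on the cells with exactly one coordinate $o$. Let $p^0(a_J)=2^{-J}$, and put the remaining mass on $(o,o)$. For $J$ large, $\mathrm{KL}(p^0|q)\le2$. Start IMF at $p^0\mathbb Q_{|0,2}$ and write $p^n=\mathbb P^{2n}_{0,2}$. These couplings are symmetric, and Corollary 7 gives convergence in total variation.

For every set $\mathsf G$ we have $p^n(\mathsf G)\log(1/q(\mathsf G))\le\mathrm{KL}(p^n|q)+\log2\le3$. So the inner cells of a row or column of level $j$ carry $p^n$-mass at most $3(4/5)^j$. The marginals are fixed, so its remaining cell has mass at least $j^{-2}/2$. Thus, for $J$ large, the second input of each $R_i$ is always at least as heavy as its first input, which we call $e_i$. For $R_{3j+2}$ this holds by symmetry.

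**One iteration.** Write $j=\lfloor i/3\rfloor$. On the event $\{X_1=R_i\}$, the measure $\mathbb P^{2n}$ gives the inputs masses $\alpha=p^n(e_i)/4$ and $\alpha'\ge\alpha$. It gives the outputs masses $\beta,\beta'$ with $s=\beta+\beta'\le4^{-j}$. The Markovian projection replaces this table by the rank-one table with the same margins. It therefore moves from each input to each output diagonal entry the mass
$$\phi_i=\frac{\alpha\alpha'-\beta\beta'}{\alpha+\alpha'+s};$$
that is, both inputs lose $\phi_i$ and both outputs gain $\phi_i$. We have
$$\alpha\ge\phi_i\ge\frac{\alpha^2}{2\alpha+s}-\frac s4\ge\frac{\alpha-s}2.$$

Define weights $\omega_{3j}=2^j$ and $\omega_{3j+1}=\omega_{3j+2}=2^{j+1}$. Put $m_i^n=\omega_ip^n(e_i)$, $\Phi_i=2^{j+1}\phi_i$ and $\Phi_{3J-1}=0$. The cell $a_j$ is an input of both $R_{3j}$ and its transpose, and $e_i$ loses at most $4^{-j-1}$ through $\infty$. Hence
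$$m_i^{n+1}\ge m_i^n+\Phi_{i-1}-\Phi_i-2^{-j},\qquad m_i^n/8-2^{-j}\le\Phi_i\le m_i^n.\tag{8}$$
Since $\sum_iq(e_i)e^{\omega_i/4}<\infty$, the Donsker–Varadhan inequality gives $\sum_im_i^n<\infty$.

**Escape to infinity.** For $i\ge3J$, set
$$\chi_n(i)=\big(1-(16/15)^n2^{3J-i-1}\big)_+,\qquad L_n=\sum_i\chi_n(i)m_i^n.$$
The function $\chi_n$ is nondecreasing in $i$ and vanishes unless $n<11(i-3J+1)$. By convexity of the positive part, $\frac78\chi_{n+1}(i)+\frac18\chi_{n+1}(i+1)\ge\chi_n(i)$. Multiply (8) by $\chi_{n+1}(i)$ and sum by parts to get
$$L_{n+1}\ge L_n-2\sum_i2^{-\lfloor i/3\rfloor}\chi_{n+1}(i+1).$$
The total loss over all $n$ is at most
$$22\sum_{i\ge3J}(i-3J+2)2^{-\lfloor i/3\rfloor}=O(2^{-J}).$$
Since $L_0=1/2$, we have $L_n\ge1/4$ for all $n$ when $J$ is large.

**Conclusion.** Write $p^\star=\mathbb P^{\rm SB}_{0,2}=h^\star q$. For $J$ large, the marginal constraints give $h^\star(x,o),h^\star(o,y)\le2$ for $x,y\ne o$, and $h^\star(o,o)\ge1/2$. Lemma 11 gives $h^\star(x,y)h^\star(o,o)=h^\star(x,o)h^\star(o,y)$, so $h^\star\le8$ on inner cells.

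Apply the Donsker–Varadhan inequality to the function equal to $\chi_n(i)\omega_i/4$ at $e_i$ and to $0$ elsewhere:
$$\mathrm{KL}(p^n|p^\star)\ge\frac{L_n}4-\log\Big(1+8\sum_{i:\,\chi_n(i)>0}\exp\big(-2^{\lfloor i/3\rfloor-1}\big)\Big).$$
The sum is a tail of a convergent series and tends to zero. Hence $\liminf_n\mathrm{KL}(p^n|p^\star)\ge1/16$. Both $\mathbb P^{2n-1}$ and $\mathbb P^{2n}$ have endpoint law $p^n$, so the data processing inequality finishes the proof. ∎
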